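\documentclass[1p]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{A Short Proof for Robust Single Machine Makespan Scheduling with Uncertain Release Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns makespan minimization on one machine when each release date is only known to lie in an interval. Bachtler, Krumke and Le showed that, for two types of budgeted uncertainty, the robust absolute and the robust regret problem can be solved in $O(n\log n)$ time. We give a short, self-contained proof that treats both types at once. Each robust objective is an ordinary makespan for modified release dates, and these dates are computed by a single recurrence on a binary tree.
\end{abstract}

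\end{frontmatter}

\section{Introduction}

Minimizing the makespan of jobs with release dates on one machine is among the most basic scheduling problems, and it is solved by sorting; see~\cite{Brucker07,Lenstra77}. Often, however, the order of the jobs has to be fixed before their release dates are known. Robust optimization~\cite{Kouvelis97} then judges an order by its largest possible makespan (absolute criterion) or by its largest possible loss against an order chosen with hindsight (regret criterion).

Bachtler, Krumke and Le~\cite{BKL20} solved both problems in $O(n\log n)$ time under continuous and under discrete budgeted uncertainty. For each criterion they use critical jobs to bring a worst-case scenario into a normal form, and then verify a sorting rule. Their rule for the regret needs the optimal makespans of $n$~scenarios, and computing these is the longest part of their proof. It follows slacks, idle times and delays through the schedule when one job is moved, and evaluates the resulting formula with a two-phase range minimum procedure. {\L}awrynowicz and J\'ozefczyk~\cite{LJ21} later used the same $n$~scenarios for unrelated machines.

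We prove the same sorting rules and running times from the classical formula~\eqref{eq:makespan}, which writes the makespan as a maximum over the jobs. Exchanging this maximum with the maximum over the scenarios turns both robust problems into the deterministic one, so critical jobs and separate optimality proofs are not needed. Splitting the same maximum into two parts gives a recurrence for the $n$~optimal makespans, which replaces both the delay analysis and the range minimum procedure.

Both tools are known, and the contribution of this note is the proof obtained by combining them. The reduction of a regret problem with a bottleneck objective to a deterministic problem with modified data goes back to Averbakh~\cite{Averbakh00}. For related regret results on maximum lateness and maximum cost scheduling, see~\cite{BFS17,BFSS16,Kasperski05,VD10}. The tree that carries the recurrence is Vil\'{\i}m's $\Theta$-tree from constraint programming~\cite{Vilim04,VBC05}, which we apply to two copies of every job. No result of these papers is assumed below.

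Section~\ref{sec:framework} sets up the model and recalls the makespan formula. Section~\ref{sec:absolute} treats the absolute criterion. Section~\ref{sec:regret} derives the sorting rule for the regret criterion and then its running time.

\section{Notation and Framework}
\label{sec:framework}

An instance of $1|r_j|C_{\max}$ consists of jobs $\mathcal{J}=\{1,\dots,n\}$ with processing times $p_j>0$ and a vector $r=(r_1,\dots,r_n)$ of release dates. A \emph{schedule} is a permutation~$\pi$, where $\pi(i)$ is the $i$th job to be processed. The first job finishes at time $C_{\pi(1)}=r_{\pi(1)}+p_{\pi(1)}$, the later ones at $C_{\pi(i)}=\max\{C_{\pi(i-1)},r_{\pi(i)}\}+p_{\pi(i)}$, and the \emph{makespan} is $C_{\max}(\pi,r)=C_{\pi(n)}$. These definitions make sense for every $r\in\mathbb{R}^n$, and we allow negative entries. We write $M(r)=\min_\pi C_{\max}(\pi,r)$.

Let $q_j(\pi)$ be the total processing time of job~$j$ and all jobs after it in~$\pi$. Then
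\begin{equation}
  \label{eq:makespan}
  C_{\max}(\pi,r)=\max_{j\in\mathcal{J}}\bigl(r_j+q_j(\pi)\bigr).
\end{equation}
This follows by induction on the number of jobs: appending a job~$k$ adds $p_k$ to every term of the maximum and creates the new term $r_k+p_k$, just as the recursion prescribes.

The deterministic problem is solved by the Earliest Release Date rule. For completeness we include the standard argument, which also appears within the proofs of both theorems of~\cite{BKL20}.

\begin{lemma}
  \label{lem:erd}
  Let $r\in\mathbb{R}^n$. If $\pi$ lists the jobs by non-decreasing~$r_j$, then $C_{\max}(\pi,r)=M(r)$.
\end{lemma}

\begin{pf}
  Take any schedule~$\sigma$ and any job~$j$. Among $j$ and the jobs after it in~$\pi$, let $k$ be the one that comes first in~$\sigma$. Then $r_j\le r_k$ and $q_j(\pi)\le q_k(\sigma)$. As $j$ was arbitrary, \eqref{eq:makespan} gives $C_{\max}(\pi,r)\le C_{\max}(\sigma,r)$. \qed
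\end{pf}

In the robust problem, the vector~$r$ is an unknown \emph{scenario} in the box $B=\prod_{j}[\underline{r}_j,\overline{r}_j]$. The two uncertainty sets of~\cite{BKL20} are
\begin{align*}
  U_1&=\bigl\{\,r\in B : \textstyle\sum_{j}(r_j-\underline{r}_j)\le\Gamma\,\bigr\}
     &&\text{for a real number }\Gamma\ge 0,\\
  U_2&=\bigl\{\,r\in B : |\{j: r_j\ne\underline{r}_j\}|\le\Gamma\,\bigr\}
     &&\text{for an integer }\Gamma\ge 1.
\end{align*}
For~$U_1$ we follow~\cite{BKL20} and first replace each $\overline{r}_j$ by $\min\{\overline{r}_j,\underline{r}_j+\Gamma\}$, which leaves the set unchanged. Let $\xi_j$ be the scenario that releases job~$j$ at~$\overline{r}_j$ and every other job~$k$ at~$\underline{r}_k$. Then both $U=U_1$ and $U=U_2$ satisfy
\begin{equation}
  \label{eq:U}
  \{\xi_1,\dots,\xi_n\}\subseteq U\subseteq B.
\end{equation}
From now on, $U$ is any set with this property.

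\section{The Absolute Criterion}
\label{sec:absolute}

Robust Absolute $1|r_j|C_{\max}$ asks for a schedule~$\pi$ that minimizes $A(\pi)=\max_{r\in U}C_{\max}(\pi,r)$.

\begin{theorem}
  \label{thm:absolute}
  Every schedule~$\pi$ satisfies $A(\pi)=C_{\max}(\pi,\overline{r})$. Hence any schedule that lists the jobs by non-decreasing~$\overline{r}_j$ is optimal for Robust Absolute $1|r_j|C_{\max}$.
\end{theorem}

\begin{pf}
  By~\eqref{eq:U} we have $\max_{r\in U}r_j=\overline{r}_j$. Inserting~\eqref{eq:makespan} and exchanging the two maxima gives
  \begin{align*}
    A(\pi)=\max_{j\in\mathcal{J}}\,\max_{r\in U}\bigl(r_j+q_j(\pi)\bigr)
          =\max_{j\in\mathcal{J}}\bigl(\overline{r}_j+q_j(\pi)\bigr)
          =C_{\max}(\pi,\overline{r}).
  \end{align*}
  Now apply Lemma~\ref{lem:erd} to~$\overline{r}$. \qed
\end{pf}

Thus one sort suffices.

\begin{corollary}
  For both $U_1$ and~$U_2$, an optimal schedule for Robust Absolute $1|r_j|C_{\max}$ can be found in $O(n\log n)$ time.
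\end{corollary}

\section{The Regret Criterion}
\label{sec:regret}

Robust Regret $1|r_j|C_{\max}$ asks for a schedule~$\pi$ that minimizes
\begin{align*}
  R(\pi)=\max_{r\in U}\bigl(C_{\max}(\pi,r)-M(r)\bigr).
\end{align*}
The role of~$\overline{r}$ is now played by the vector~$\rho$ with entries $\rho_j=\overline{r}_j-M(\xi_j)$.

\begin{lemma}
  \label{lem:rho}
  Every job~$j$ satisfies $\max_{r\in U}\bigl(r_j-M(r)\bigr)=\rho_j$.
\end{lemma}

\begin{pf}
  Let $r\in U$ and $\delta=\overline{r}_j-r_j\ge0$. No entry of~$\xi_j$ exceeds the corresponding entry of~$r$ by more than~$\delta$, so $M(\xi_j)\le M(r)+\delta$ by~\eqref{eq:makespan}. This rearranges to $r_j-M(r)\le\rho_j$. Equality holds for $r=\xi_j\in U$. \qed
\end{pf}

\begin{theorem}
  \label{thm:regret}
  Every schedule~$\pi$ satisfies $R(\pi)=C_{\max}(\pi,\rho)$. Hence any schedule that lists the jobs by non-decreasing $\overline{r}_j-M(\xi_j)$ is optimal for Robust Regret $1|r_j|C_{\max}$.
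\end{theorem}

\begin{pf}
  We insert~\eqref{eq:makespan}, exchange the two maxima and use Lemma~\ref{lem:rho}:
  \begin{align*}
    R(\pi)=\max_{j\in\mathcal{J}}\,\max_{r\in U}\bigl(r_j-M(r)+q_j(\pi)\bigr)
          =\max_{j\in\mathcal{J}}\bigl(\rho_j+q_j(\pi)\bigr)
          =C_{\max}(\pi,\rho).
  \end{align*}
  Now apply Lemma~\ref{lem:erd} to~$\rho$. \qed
\end{pf}

It remains to compute~$\rho$. Each job has at most two different release dates in the scenarios $\xi_1,\dots,\xi_n$, so one sorted list of length~$2n$ contains an optimal schedule for each of them as a subsequence.

\begin{lemma}
  \label{lem:tree}
  Computing all of $M(\xi_1),\dots,M(\xi_n)$ takes $O(n\log n)$ time.
\end{lemma}

\begin{pf}
  Give each job~$j$ an \emph{early} copy, released at~$\underline{r}_j$, and a \emph{late} copy, released at~$\overline{r}_j$, both with processing time~$p_j$. Sort the $2n$ copies by release date, breaking ties arbitrarily, and place them from left to right at the leaves of a balanced binary tree. Each copy can be switched on or off.

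  A node~$v$ stores the total processing time~$P_v$ and the makespan~$M_v$ of the switched-on copies in its subtree, processed from left to right. Thus a leaf holding a copy of~$j$ with release date~$t$ stores $(p_j,\,t+p_j)$ if the copy is on, and by convention $(0,-\infty)$ if it is off. A node~$v$ with left child~$a$ and right child~$b$ satisfies
  \begin{equation}
    \label{eq:tree}
    P_v=P_a+P_b,\qquad M_v=\max\{M_a+P_b,\;M_b\},
  \end{equation}
  because concatenating the two sequences adds $P_b$ to the terms of~\eqref{eq:makespan} that come from~$a$ and leaves those from~$b$ unchanged. So the tree can be filled bottom-up in $O(n)$ time. Switching a copy takes $O(\log n)$ time, since \eqref{eq:tree} has to be re-evaluated only on the path from its leaf to the root.

  Start with exactly the early copies on. For each job~$j$ in turn, switch its early copy off and its late copy on. The copies that are on are now the jobs of scenario~$\xi_j$ in order of release date, so by Lemma~\ref{lem:erd} the makespan stored at the root is~$M(\xi_j)$. Record it and undo the two switches. The sort, the initial filling and the $4n$ switches take $O(n\log n)$ time in total. \qed
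\end{pf}

Computing $\rho$ by Lemma~\ref{lem:tree} and sorting the jobs as in Theorem~\ref{thm:regret} gives the final result.

\begin{corollary}
  For both $U_1$ and~$U_2$, an optimal schedule for Robust Regret $1|r_j|C_{\max}$ can be found in $O(n\log n)$ time.
\end{corollary}

\end{document}
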